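# GLOBAL OBSTACLES TO LEARNING THE OPTIMAL STRATEGY IN A ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

This paper studies two players of a finite zero-sum game who revise their mixed strategies simultaneously, by fixed rules, in response to current expected returns. Crawford proved that one such process is locally unstable in almost all games with mixed-strategy solutions. Here it is shown that in *every* game, *every* path of his process (with probabilities truncated at zero) either hits a solution exactly in finite time or is infinitely often at least a fixed distance from all solutions. If the game has a completely mixed solution, every path that starts outside the solution set eventually stays a fixed distance from it. This last conclusion also holds for a class of payoff-improving rules that need not be differentiable, including those of Nash and Smith. For Nash's rule, in any game whose solution is unique and not pure, almost every path spends a positive fraction of its time away from the solution.

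## 1. INTRODUCTION

THE MINIMAX SOLUTION is more persuasive as a description of behavior if players can find it by shifting probability toward whatever has been paying well. In 1974, Crawford [**9**] examined a natural process of this kind. By computing the trace of its linearization, he showed that it is locally unstable in almost all zero-sum games with mixed-strategy solutions. He later carried the local result over to non-zero-sum games [**10**].

Crawford's theorem leaves three matters open. First, local instability means only that some paths leave a neighborhood of the solution. Others might converge to it, and those that leave might later return and converge. Second, a null set of games is set aside, and this set contains the degenerate games that ties among payoffs readily produce. Third, the players' responses must be differentiable. This excludes, for example, the rule in Nash's existence proof [**15**], under which a player reacts only to strategies that did better than average.

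Global results have since been found for other processes. Akin and Losert [**1**] treated the discrete replicator equation. Bailey and Piliouras [**2**] and Cheung [**6**], whose results are the closest to mine, showed that multiplicative weights drives play away from a completely mixed solution and toward the boundary. The analysis in [**2**] also covers "follow the regularized leader" rules, and multiplicative weights in games without interior solutions. Cheung and Piliouras [**7**] showed that such rules expand volume. These arguments use a regularizing function, such as entropy, that supplies a global measure of distance or a global change of coordinates. No such function is given for the rules of Crawford and Nash. The iteration of Nash's rule has been studied in detail for 2×2 games [**3, 11**], but I know of no comparable results for zero-sum games of arbitrary size.

This paper obtains global results without a regularizer and without any bound on the speed of adjustment. In Section 2, I consider games with a completely mixed solution. I show that the solution set repels all other paths whenever the rules are payoff-improving and their first-order responses are gradients of suitable convex functions. For smooth rules with positive definite response, the gradient condition cannot be omitted. In Section 3, I show that Crawford's process cannot approach the solution set of any game, however degenerate, except by hitting it exactly. I also determine which strictly complementary solutions are stable, and treat Nash's rule in games with a unique solution. Section 4 discusses the limits of the results.

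## 2. A GENERAL MODEL OF LEARNING BEHAVIOR

Let $A$ be the $m\times n$ matrix of payments from player $Y$ to player $X$. The players' mixed strategies are $x\in\Delta_m$ and $y\in\Delta_n$, and $z=(x,y)$. As in [**9**], each player observes the expected returns of his pure strategies without error. Write $\mathbf 1$ for a vector of ones, $|\cdot|$ for the Euclidean norm, and $s_+=\max\{s,0\}$, applied to vectors by coordinates. Put

$$H=x\cdot Ay,\qquad \psi=Ay-H\mathbf 1,\qquad \phi=-A^\top x+H\mathbf 1, \tag{2.1}$$

so that $x\cdot\psi=y\cdot\phi=0$. Let $Z$ be the set of solutions. The *gap*

$$g(z)=\max_i\psi_i+\max_j\phi_j$$

is continuous and nonnegative, and vanishes exactly on $Z$. A positive lower bound on the gap therefore gives one on the distance from $Z$.

A *rule* for $X$ is a continuous map $\Phi:\Delta_m\times\mathbb R^m\to\Delta_m$. It assigns a new mixture $\Phi(x,p)$ to the old mixture $x$ and the vector of returns $p$, and it is unaffected by adding a constant to all returns. With a rule $\Psi$ for $Y$, a *path* is a sequence satisfying

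$$z_{t+1}=T(z_t)=\big(\Phi(x_t,Ay_t),\ \Psi(y_t,-A^\top x_t)\big). \tag{2.2}$$

Subtracting a constant from $A$ changes neither paths nor gaps, so I assume throughout that the value of the game is zero.

A rule is *improving* if $p\cdot\Phi(x,p)>p\cdot x$ whenever $\Phi(x,p)\ne x$. It is *regular at* $x^*$ if every sequence of positive numbers $r_k\to0$ has a subsequence along which, for some function $h$,

$$\frac{\Phi(x_k,r_kp_k)-x_k}{r_k}\to\nabla h(p)\qquad\text{whenever } x_k\to x^*,\ p_k\to p. \tag{2.3}$$

Here $h$ must be convex, continuously differentiable and nonnegative, with $h(0)=0$, and with $h(p)>0$ whenever $x^*$ is not a best reply to $p$. Since $h$ need not be twice differentiable, the rule may have kinks. Three kinds of example show the scope of these definitions.

(i) *Crawford's rules.* Let the $F_i$ be continuous, with $F_i(0)=0$ and $sF_i(s)\ge0$. With $\psi=p-(x\cdot p)\mathbf 1$, set

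$$\Phi(x,p)=\frac{x+u}{1+\mathbf 1\cdot u},\qquad u_i=\max\{F_i(\psi_i),-x_i\}. \tag{2.4}$$

Crawford gives no formula for the boundary. The truncation at $-x_i$ is my convention, and (2.4) agrees with his equations whenever his numerators are nonnegative. The denominator is positive because some $i$ has $x_i>0$ and $\psi_i\ge0$. The gain in return is $u\cdot\psi/(1+\mathbf 1\cdot u)$, which is positive unless $u=0$, so the rule is improving.

Suppose that each $F_i$ either has a positive derivative at zero, or is nondecreasing and Lipschitz near zero with $\liminf_{s\downarrow0}F_i(s)/s>0$. Along a subsequence, $F_i(r_ks)/r_k$ then converges locally uniformly to a continuous nondecreasing function $f_i$ that is positive for $s>0$. (In the second case, use the Arzelà–Ascoli theorem.) Where truncation is inactive, (2.3) holds with

$$h(p)=\sum_i\int_0^{p_i-x^*\cdot p}f_i(s)\,ds .$$

The rule is thus regular at every completely mixed $x^*$, and at every $x^*$ if the $F_i$ are nonnegative. *Nash's rule* with speed $a>0$ is the case $F_i(s)=as_+$.

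(ii) *Pairwise comparison.* In a discrete version of Smith's rule [**17**], the fraction $\min\{a(p_i-p_j)_+,1/m\}$ of the probability on $j$ moves to $i$. This rule is improving. It is regular at every $x^*$, with $h(p)=\frac a2\sum_{i,j}x_j^*(p_i-p_j)_+^2$.

(iii) *Smooth rules.* Let an improving rule be continuously differentiable near $(x^*,0)$, and put $P=D_p\Phi(x^*,0)$. If $P$ is symmetric and $p\cdot Pp>0$ for nonconstant $p$, the rule is regular at $x^*$ with $h(p)=\frac12p\cdot Pp$. Multiplicative weights and projected gradient ascent have this form at every completely mixed $x^*$.

Suppose now that the game has a completely mixed solution $(x^\circ,y^\circ)$. Suppose also that each player's rule is improving and is regular at each of his optimal strategies. Since $A^\top x^\circ=0$ and $Ay^\circ=0$, the return vectors $p=Ay$ and $q=-A^\top x$ always satisfy $x^\circ\cdot p=y^\circ\cdot q=0$. Hence $g=\max_ip_i+\max_jq_j$ lies between two positive multiples of $|p|+|q|$. In particular, $Ay^*=0$ and $A^\top x^*=0$ at every solution. The argument has three steps.

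*Small gaps double.* I claim that there are $\delta_0>0$ and $N$ such that

$$0<g(z_0)\le\delta_0\quad\Longrightarrow\quad g(z_t)\ge2g(z_0)\ \text{ for some } t\le N. \tag{2.5}$$

If not, there are paths $z^k_t$ with $0<r_k=g(z_0^k)\to0$ and $g(z_t^k)<2r_k$ for $t\le k$. Pass to a subsequence along which $z^k_0\to z^*\in Z$, the rescaled returns $(p_0^k,q_0^k)/r_k$ converge, and (2.3) holds for the two players with functions $h_X$ and $h_Y$. By induction on $t$, we have $z_t^k\to z^*$ and $(p_t^k,q_t^k)/r_k\to(p_t,q_t)$, where

$$p_{t+1}=p_t+A\nabla h_Y(q_t),\qquad q_{t+1}=q_t-A^\top\nabla h_X(p_t). \tag{2.6}$$

This limiting sequence is bounded, and $p_t$ and $q_t$ lie in the ranges of $A$ and $A^\top$.

Let $V(p,q)=h_X(p)+h_Y(q)$. The maxima of $p_0$ and $q_0$ sum to one, while $x^*\cdot p_0=y^*\cdot q_0=0$. One of $x^*,y^*$ therefore fails to be a best reply, and $V(p_0,q_0)>0$. By (2.6),

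$$\nabla h_X(p_t)\cdot(p_{t+1}-p_t)+\nabla h_Y(q_t)\cdot(q_{t+1}-q_t)=0 .$$

Convexity now shows that $V$ cannot fall from $t$ to $t+1$. If $V$ is unchanged, then $p_{t+1}$ minimizes the convex function $p\mapsto h_X(p)-\nabla h_X(p_t)\cdot p$. In that case $\nabla h_X(p_{t+1})=\nabla h_X(p_t)$, and likewise for $h_Y$.

Take a limit point $(\bar p,\bar q)$ of the sequence. Its orbit under (2.6) is bounded, and along this orbit $V$ is a positive constant. The gradients are therefore constant, so the orbit is a bounded arithmetic progression. It follows that $A^\top\nabla h_X(\bar p)=0$ and $A\nabla h_Y(\bar q)=0$. As $\bar p$ is in the range of $A$, convexity gives $h_X(\bar p)\le\bar p\cdot\nabla h_X(\bar p)=0$. Similarly $h_Y(\bar q)\le0$. This contradicts $V>0$ and proves (2.5).

Functions like $V$ go back to Brown and von Neumann [**5**]. Hofbauer and Sandholm [**12**] use them, with a gradient condition, to prove *convergence* in continuous time. In discrete time and close to $Z$, the same convexity works in the opposite direction.

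*No path enters $Z$ from outside.* Suppose $T(z)=z^*\in Z$. The gains of the two players are

$$(x^*-x)\cdot Ay=-H,\qquad -(y^*-y)\cdot A^\top x=H. \tag{2.7}$$

Both are nonnegative, so both are zero. Since the rules are improving, neither player has moved, and $z=z^*$.

*Paths that have left $Z$ keep their distance.* This step is a standard compactness argument from the theory of persistence; see Hofbauer and So [**13**]. Let $K=\{z:g(z)\ge\delta_0\}$. By the first two steps, the path from each point of $K$ has gap strictly above $\delta_0$ at some time $t\ge1$. By continuity the same $t$ serves for nearby points, so by compactness these times can be chosen at most some $N'$. The compact set

$$K'=K\cup T(K)\cup\dots\cup T^{N'}(K)$$

then contains the whole future of every point of $K$. By the second step it is disjoint from $Z$, so $g$ has a positive lower bound $\delta$ on $K'$. Finally, (2.5) shows that a path from $z_0\notin Z$ reaches $K$ within a constant times $1+|\log g(z_0)|$ periods.

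These three steps prove the first result.

**THEOREM 2.1:** *Let a zero-sum game have a completely mixed solution. Let each player use an improving rule that is regular at each of his optimal strategies. Then there are constants $\delta,C>0$ such that every path with $z_0\notin Z$ satisfies*

$$g(z_t)\ge\delta\qquad\text{for all } t\ge C\,(1+|\log g(z_0)|).$$

If the solution is unique, any two of the rules in (i)–(iii) may be paired, at any speeds. The rules of Nash and Smith qualify whether or not it is unique.

The symmetry required in (iii) cannot be dropped. Suppose $\Phi$ is as in (iii), with $x^*$ completely mixed, except that $P$ is not symmetric. Let $E$ be the space of vectors whose coordinates sum to zero, and let $\Pi$ be the orthogonal projection on $E$. Let $W$ be the inverse square root of the symmetric part of $P$ on $E$. The game

$$A=\varepsilon(\mathrm{Id}-\mathbf 1x^{*\top})W\Pi\qquad(\varepsilon>0)$$

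has the unique solution $(x^*,\mathbf 1/m)$. If $Y$ uses projected gradient ascent with unit speed, the derivative of $T$ at this solution, acting on $E\times E$, is

$$\mathrm{Id}+\varepsilon\begin{pmatrix}0&PW\\-W&0\end{pmatrix}.$$

Now $WPW$ is the identity plus a nonzero skew-symmetric matrix, so it has a nonreal eigenvalue $\lambda$. The derivative has eigenvalues $1\pm\varepsilon\mu$, where $\mu^2=-\lambda$ and hence $\operatorname{Re}\mu\neq0$. For small $\varepsilon$ the derivative is invertible and has an eigenvalue of modulus less than one. At such a fixed point of a continuously differentiable map, the stable manifold theorem [**16**] provides a manifold of positive dimension whose points converge to it. Thus some paths from outside $Z$ converge to the solution.

## 3. EXTENSION TO ARBITRARY GAMES

### Crawford's process

Let both players use (2.4), with functions $F_i$ for $X$ and $G_j$ for $Y$. Assume that

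$$\text{each }F_i,\ G_j\text{ is continuous, has the sign of its argument, and has a positive derivative at }0. \tag{3.1}$$

This includes all the functions admitted in [**9**]. Let $u(z)$ collect the adjustments in (2.4) for both players. It is continuous and vanishes exactly on $Z$.

In a degenerate game, an unused strategy may be a best reply at a solution. It can then be adopted and dropped repeatedly, arbitrarily near $Z$, while the path drifts along a continuum of solutions. No single linearization describes such motion. I begin with a piecewise linear system that does.

Let $S$ be a skew-symmetric matrix and $\Gamma$ a set of coordinates. For vectors $w$ with $w_i\ge0$ for all $i\in\Gamma$, define

$$R_i(w)=\begin{cases}(Sw)_i,&i\notin\Gamma,\\ \max\{(Sw)_i,-w_i\},&i\in\Gamma.\end{cases}$$

Call a finite or infinite sequence of such vectors a *$\kappa$-path* if, with $r_t=|R(w_t)|$, consecutive terms satisfy

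$$|w_{t+1}-w_t-R(w_t)|\le\kappa r_t, \tag{3.2}$$

$$w_{t+1,i}=0\quad\text{whenever } i\in\Gamma \text{ and }(Sw_t)_i<-3r_t. \tag{3.3}$$

**LEMMA 3.1:** *There are $\kappa\in(0,1)$ and $M$, depending only on $S$ and $\Gamma$, such that:*

(a) *on every finite $\kappa$-path, $\sum_tr_t\le M\max_tr_t$;*

(b) *on every infinite $\kappa$-path with all $r_t>0$, the $r_t$ are unbounded.*

PROOF: The proof is by induction on the size of $\Gamma$. Each $i\in\Gamma$ gives two smaller systems. In one, $i$ is removed from $\Gamma$; in the other, coordinate $i$ is deleted altogether. Take $\kappa$ small enough, and $M'$ large enough, to serve for all of these. If $\Gamma$ is empty, take $M'=0$. Put $M_1=M'+1$.

Let $L=\{\ell:S\ell=0,\ \ell_i=0\text{ for }i\in\Gamma\}$. Let $d(w)$ be the distance from $w$ to $L$, and let $\Lambda$ be the operator norm of $S$. Then $|R(w)|\le|Sw|\le\Lambda d(w)$. The vector $R(w)-Sw$ is nonnegative and supported on $\Gamma$. Skew-symmetry therefore gives $(w-\ell)\cdot R(w)\ge0$ for every $\ell\in L$. With (3.2), this yields

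$$d(w_{t+1})\ge\sqrt{d(w_t)^2+r_t^2}-\kappa r_t. \tag{3.4}$$

By the equivalence of norms, there is $c\in(0,1)$ such that at least one of the numbers $|(Sw)_i|$ (any $i$) and $|w_i|$ ($i\in\Gamma$) is at least $c\,d(w)$. Fix $\varepsilon>0$ with

$$\big(2M_1(1+\Lambda)+3\big)\varepsilon<c .$$

If $d(w_0)=0$, the path is constant with $r_t=0$. Otherwise divide it into stages. A stage that begins at time $\sigma$ has *level* $\nu=d(w_\sigma)$. It ends at the first $\tau\ge\sigma$ with $r_\tau>\varepsilon\nu$, if there is one, and the next stage begins at $\tau+1$. I claim that

$$\sum_{s=\sigma}^tr_s\le M_1\max_{\sigma\le s\le t}r_s\le M_1\varepsilon\nu\qquad(\sigma\le t<\tau). \tag{3.5}$$

There is nothing to prove if $\tau=\sigma$. Otherwise $r_\sigma<c\nu$, so some $i\in\Gamma$ has either $w_{\sigma,i}\ge c\nu$ or $(Sw_\sigma)_i\le-c\nu$. (In particular, $\tau=\sigma$ always when $\Gamma$ is empty.) Fix this $i$, and suppose (3.5) holds up to $t-1$. Then $|w_s-w_\sigma|\le2M_1\varepsilon\nu$ for $\sigma\le s\le t$.

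In the first case, $w_{s,i}>\varepsilon\nu\ge r_s$ for these $s$, so $R_i(w_s)=(Sw_s)_i$. Thus $w_\sigma,\dots,w_t$ is a $\kappa$-path, with the same $r_s$, of the system in which $i$ is removed from $\Gamma$.

In the second case, $(Sw_s)_i<-3\varepsilon\nu\le-3r_s$ for these $s$. By (3.3), $w_{s,i}=R_i(w_s)=0$ for $\sigma<s\le t$. Thus $w_{\sigma+1},\dots,w_t$ gives a $\kappa$-path, with the same $r_s$, of the system in which coordinate $i$ is deleted.

In either case the induction hypothesis gives (3.5) at $t$, and the claim follows.

At the end of a stage, (3.2), (3.4) and (3.5) give $(1-\kappa)\nu\le d(w_\tau)\le2\nu$. Hence $\varepsilon\nu<r_\tau\le2\Lambda\nu$, and

$$d(w_{\tau+1})\ge\Big(\sqrt{(1-\kappa)^2+\varepsilon^2}-2\kappa\Lambda\Big)\nu\ge(1+\varepsilon^2/4)\,\nu$$

once $\kappa$ is small enough. The levels therefore grow geometrically.

A completed stage contributes at most $(1+2\Lambda)\nu$ to $\sum r_t$, and the level of the last completed stage is less than $\max r_t/\varepsilon$. An uncompleted stage contributes at most $M_1\max r_t$. Summing the geometric series proves (a).

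If there are infinitely many stages, the values $r_\tau$ tend to infinity. Otherwise the last stage never ends. Its tail is then an infinite $\kappa$-path of a smaller system with $0<r_t\le\varepsilon\nu$, contrary to the induction hypothesis. This proves (b). *Q.E.D.*

*Reduction to the lemma.* Fix any solution $z^*$ of any game. Call a pure strategy *inferior* if it is not a best reply at $z^*$. Near $z^*$, an inferior strategy has a small probability and a return bounded away from, and below, the average. By (3.1) it is given probability zero in one step, and it stays at zero while the path is near $z^*$. Apart from its first point, a segment of a path near $z^*$ is thus a path of the game with inferior strategies deleted. Work for now in this reduced game, where $Ay^*=0$ and $A^\top x^*=0$.

Let $\Gamma$ be the set of zero coordinates of $z^*$. Let $D$ be the diagonal matrix of the slopes $F_i'(0)$ and $G_j'(0)$, and put

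$$S=D^{1/2}\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}D^{1/2},\qquad w=D^{-1/2}(z-z^*).$$

I show first that, as $z\to z^*$,

$$H=o(|u|),\qquad D^{-1/2}u=R(w)+o(|u|). \tag{3.6}$$

Positive adjustments are never truncated, so $g=O(|u|)$. Hoffman's theorem [**14**] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The distance from $z$ to the solution set of the reduced game is therefore $O(|u|)$. The function $H$ vanishes on that set, and its gradient tends to zero at $z^*$. This gives the first part of (3.6).

For the second part, write $F_i(\psi_i)=\mu F_i'(0)\psi_i$, where $\mu\to1$. For $\mu>0$ and $x_i\ge0$,

$$\big|\max\{\mu s,-x_i\}-\max\{s,-x_i\}\big|\le|\mu-1|\,\big|\max\{s,-x_i\}\big| .$$

Replacing $F_i$ by its linear part thus changes $u_i$ by $o(|u|)$. Replacing $\psi_i$ by $(Ay)_i$ changes it by a further $O(|H|)$. Coordinates outside $\Gamma$ are not truncated near $z^*$. The same holds for $Y$, and (3.6) follows. In particular, $|u|$ and $|R(w)|$ are comparable.

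Write $u_t=(u_t^X,u_t^Y)$. By (2.4),

$$z_{t+1}-z_t=u_t-\ell_t+o(|u_t|),\qquad \ell_t=\big((\mathbf 1\cdot u^X_t)\,x^*,\ (\mathbf 1\cdot u^Y_t)\,y^*\big).$$

The vectors $D^{-1/2}\ell_t$ are annihilated by $S$ and vanish on $\Gamma$, so adding them to $w$ does not affect $R$. In a small enough neighborhood of $z^*$, therefore, the sequence

$$w_t=D^{-1/2}\Big(z_t-z^*+\sum_{s<t}\ell_s\Big)$$

satisfies (3.2) with the $\kappa$ of the lemma.

It also satisfies (3.3). If $i\in\Gamma$ and $(Sw_t)_i<-3r_t$, then $w_{t,i}=|R_i(w_t)|\le r_t$. The untruncated adjustment of this coordinate, in the same units, is $(1+o(1))\big((Sw_t)_i+o(r_t)\big)\le-r_t$. The coordinate is therefore set to zero.

*Paths that stay near $Z$.* Return to the full game. Choose $\rho>0$ so that the reduction is valid within distance $2\rho$ of $z^*$. Consider a path that starts within $\rho$ of $z^*$ and has $g(z_t)<\delta$ for all $t$. As long as $z_0,\dots,z_t$ are within $2\rho$ of $z^*$, part (a) of the lemma gives

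$$\sum_{s=0}^t|z_{s+1}-z_s|\le\text{const}\cdot\max_{s\le t}|u(z_s)| .$$

For small $\delta$ the right side is less than $\rho$, because $u$ is continuous and vanishes on $Z$. The path therefore never leaves the larger ball. It yields an infinite $\kappa$-path with bounded $r_t$, so by part (b) some $r_t$ is zero. Then $u(z_t)=0$ and $z_t\in Z$.

Finitely many of the smaller balls cover $Z$, and they cover $\{g<\delta\}$ when $\delta$ is small. Hence a single $\delta$ has the property that every path whose gap is eventually below $\delta$ reaches $Z$ in finite time.

If the game has a completely mixed solution, (2.7) shows that no path reaches $Z$ from outside. Every path from outside then has gap above $\delta/2$ infinitely often. The compactness argument of Section 2, which did not otherwise use regularity, shows that the gap is eventually bounded below by a constant independent of the path.

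*Stability.* A solution is *stable* if paths that start sufficiently near it remain in any prescribed neighborhood of it. It is *strictly complementary* if every pure best reply has positive probability. Every game has a strictly complementary solution [**4**]. Let $z^*$ be one, and let $B$ be the submatrix of $A$ on its supports, which is the reduced game above.

If $B$ is constant, every nearby point on those supports is a solution. A path starting near $z^*$ then stops after one step at a nearby solution, and $z^*$ is stable. If $z^*$ is also the only solution, it must in this case be pure.

If $B$ is not constant, it has non-solutions arbitrarily near its completely mixed solution $z^*$. By what was just proved, the paths from these points in the game $B$ all leave a fixed neighborhood of $z^*$. They are paths of the full game while they remain near $z^*$, so $z^*$ is unstable.

Collecting these conclusions gives the main result.

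**THEOREM 3.1:** *Let both players use Crawford's rule (2.4), with functions satisfying (3.1). For every finite zero-sum game there is a $\delta>0$ for which the following hold.*

(a) *Every path either reaches a solution in finitely many periods or has $g(z_t)\ge\delta$ for infinitely many $t$.*

(b) *If the game has a completely mixed solution, every path with $z_0\notin Z$ has $g(z_t)\ge\delta$ for all large $t$.*

(c) *A strictly complementary solution is stable if and only if the payoff matrix is constant on its supports. In particular, a unique solution is stable if and only if it is pure.*

Part (c) contains Crawford's theorem, since almost all games have a unique solution. Among games with completely mixed solutions, his exceptional set consists of the constant matrices alone.

### Nash's process

Nash's rule never reduces a positive probability to zero, so inferior strategies cannot be deleted. A different argument is needed. Let the players use this rule with speeds $a,b>0$, and suppose the game has a unique solution $z^*$ that is not pure. As in Cheung and Piliouras [**7**], I follow volumes, here in the strategy space itself. Throughout, $C$ denotes constants depending only on $A$, $a$ and $b$.

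The solution is strictly complementary. Let $B$ again be the submatrix on its supports, so that $By^*=0$ and $B^\top x^*=0$. Uniqueness implies that

$$\alpha\ge0,\ B^\top\alpha\ge0\quad\Longrightarrow\quad\alpha\text{ is a multiple of }x^*. \tag{3.7}$$

Indeed, $\alpha\cdot By^*=0$ forces $B^\top\alpha=0$, and then $x^*+\varepsilon(\alpha-(\mathbf 1\cdot\alpha)x^*)$ is optimal for small $\varepsilon$. In the same way, $\beta\ge0$ and $B\beta\le0$ imply that $\beta$ is a multiple of $y^*$. It follows that $B$ has no zero column. For a zero column would make $y^*$ pure and $B=0$, and (3.7) would then make $x^*$ pure. Likewise $B$ has no zero row.

*The map $T$ has a Lipschitz inverse on its image.* Write $z'=T(z)$, $\lambda=1+a\mathbf 1\cdot\psi_+$, and $\alpha=a\psi_+/\lambda$. Then

$$x=\lambda(x'-\alpha),\qquad 1/\lambda=1-\mathbf 1\cdot\alpha. \tag{3.8}$$

From $x\cdot\psi=0$ we get $x'\cdot\psi=(\lambda/a)|\alpha|^2$. Mark the corresponding quantities at a second point by tildes. Since $\tilde\alpha\cdot\psi\le\tilde\alpha\cdot\psi_+$,

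$$\tilde x\cdot\psi\ge\tilde\lambda(\tilde x'-x')\cdot\psi+\frac{\lambda\tilde\lambda}{a}\big(|\alpha|^2-\alpha\cdot\tilde\alpha\big).$$

Adding the same inequality with the two points exchanged gives

$$\tilde x\cdot\psi+x\cdot\tilde\psi\ge\frac{\lambda\tilde\lambda}{a}|\alpha-\tilde\alpha|^2+(\tilde x'-x')\cdot(\tilde\lambda\psi-\lambda\tilde\psi).$$

There is a similar inequality for $Y$, with $\beta$ in place of $\alpha$. By (2.1), the left sides of the two sum to zero. Hence

$$|\alpha-\tilde\alpha|^2+|\beta-\tilde\beta|^2\le C|z'-\tilde z'|\,|z-\tilde z| .$$

By (3.8), $|z-\tilde z|\le C(|z'-\tilde z'|+|\alpha-\tilde\alpha|+|\beta-\tilde\beta|)$. Together these give $|z-\tilde z|\le C|z'-\tilde z'|$.

Let $\Omega$ be the set of completely mixed points at which no $\psi_i$ or $\phi_j$ vanishes. None of these polynomials is identically zero, since otherwise all rows or all columns of $A$ would be equal, and $B$ would be zero. So $\Omega$ has full Lebesgue measure. Preimages of null sets under $T$ are null, so almost every path stays in $\Omega$. On $\Omega$ the map $T$ is smooth, and $\log|\det DT|\ge-C_0$ for some $C_0>0$.

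*The determinant near $z^*$.* For $z\in\Omega$, let $I=\{i:\psi_i>0\}$ and $J=\{j:\phi_j>0\}$. Both sets are nonempty, because $x\cdot\psi=y\cdot\phi=0$. Near $z^*$ they lie within the supports. Call $z$ *active* if $A_{ij}\ne0$ for some $i\in I$ and $j\in J$.

Let $D_I$ and $D_J$ be the coordinate projections on these sets. Around $z$, the map $T$ agrees with the rational map obtained by writing $D_I\psi$ for $\psi_+$ and $D_J\phi$ for $\phi_+$. This rational map is smooth at $z^*$. The $x$-component of its derivative there is

$$dx+a(\mathrm{Id}-x^*\mathbf 1^\top)D_I\,d\psi,$$

and the $y$-component is similar. Coordinates outside the supports are left unchanged, so the determinant may be computed on tangent vectors within the supports. For such vectors $dH=0$. Identify them with arbitrary vectors on the supports, taken modulo $(x^*,0)$ and $(0,y^*)$. The derivative is then the map induced by

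$$\begin{pmatrix}\mathrm{Id}&aD_IB\\-bD_JB^\top&\mathrm{Id}\end{pmatrix}.$$

This matrix fixes $(x^*,0)$ and $(0,y^*)$, so the determinant we seek equals its determinant, which is

$$\det\big(\mathrm{Id}+ab\,(D_IBD_J)(D_IBD_J)^\top\big)\ge1+ab\sum_{i\in I,\,j\in J}B_{ij}^2 .$$

There are only finitely many pairs $I,J$. Consequently there is a $\gamma>0$ such that, for every $\eta>0$ and all $z\in\Omega$ close enough to $z^*$,

$$\log|\det DT(z)|\ge-\eta,\qquad\text{and}\qquad\log|\det DT(z)|\ge\gamma\ \text{ if $z$ is active}. \tag{3.9}$$

*Active points are frequent.* I claim that, for some $N$, every path in $\Omega$ that starts close enough to $z^*$ is active in one of its first $N$ periods. If not, there are paths in $\Omega$ with $z_0^k\to z^*$ that are inactive for $k$ periods. For each fixed $t$, continuity gives $z_t^k\to z^*$.

Let hats denote restriction to the supports, and let $e=|\psi_+|+|\phi_+|$. The step $z'-z$ is $O(e)$. Since $x'\cdot\psi$ and $y'\cdot\phi$ are $O(e^2)$, the change in $H$ is $O(e^2)$. Using $By^*=0$ and $B^\top x^*=0$, we obtain, as $z\to z^*$,

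$$\hat\psi'=\hat\psi+bB\hat\phi_++o(e),\qquad\hat\phi'=\hat\phi-aB^\top\hat\psi_++o(e).$$

Divide by $|\hat\psi_0^k|+|\hat\phi_0^k|$ and pass to a subsequence. The limit is a sequence with $(p_0,q_0)\neq0$ and

$$p_{t+1}=p_t+bB(q_t)_+,\qquad q_{t+1}=q_t-aB^\top(p_t)_+ .$$

Off the supports, $\psi$ and $\phi$ are negative near $z^*$. The identities $x\cdot\psi=y\cdot\phi=0$ thus give $x^*\cdot p_0\ge0$ and $y^*\cdot q_0\ge0$. Hence $(p_0,q_0)$ has a positive coordinate.

By inactivity, $B_{ij}=0$ whenever $p_{t,i}>0$ and $q_{t,j}>0$. A positive coordinate therefore never changes. So $(p_t)_+$ and $(q_t)_+$ are eventually constant, equal to $\alpha$ and $\beta$, say, and not both zero. We must have $B\beta\le0$ and $B^\top\alpha\ge0$, for otherwise some coordinate would grow without bound.

Suppose $\alpha\ne0$; the other case is symmetric. By (3.7), all coordinates of $\alpha$ are positive. For a fixed large $t$ and all large $k$, the set $I$ at $z_t^k$ is then the whole support of $x^*$. Since $J$ is nonempty and $z_t^k$ is inactive, $B$ has a zero column. This contradiction proves the claim.

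*Counting.* Since $T^t$ is injective, the integral of $|\det DT^t|$ is at most the volume of the strategy space. By Markov's inequality and the Borel–Cantelli lemma, almost every path satisfies

$$\sum_{s<t}\log|\det DT(z_s)|\le2\log t\qquad\text{for all large } t. \tag{3.10}$$

Choose $\delta$ so small that the claim, and (3.9) with $\eta=\gamma/(2N)$, apply on $\{g<\delta\}$. Divide time into blocks of $N$ periods. A block spent entirely in $\{g<\delta\}$ adds at least $\gamma/2$ to the sum in (3.10). Any other block adds at least $-NC_0$. The blocks of the second kind must therefore have lower frequency at least $\gamma/(\gamma+2NC_0)$, and each of them contains a period with $g\ge\delta$. This completes the proof of the last result.

**THEOREM 3.2:** *Let a zero-sum game have a unique solution that is not pure, and let both players use Nash's rule, with any positive speeds. Then there are $\delta,\theta>0$ such that, for Lebesgue-almost every starting point,*

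$$\liminf_{t\to\infty}\ \frac1t\,\#\{s<t:\ g(z_s)\ge\delta\}\ \ge\ \theta .$$

## 4. CONCLUSIONS

A single example shows why the three theorems take different forms. The game

$$A=\begin{pmatrix}1&-1&1\\-1&1&1\\-1&-1&0\end{pmatrix}$$

has the unique solution $x^*=y^*=(\tfrac12,\tfrac12,0)$. At $x=y=\big(\tfrac{1-\varepsilon}2,\tfrac{1-\varepsilon}2,\varepsilon\big)$ we have $\psi=\phi=(\varepsilon,\varepsilon,\varepsilon-1)$. Two observations follow.

(i) Under Crawford's rule with $F_i(s)=G_j(s)=s$, such a point is sent exactly to the solution when $\varepsilon\le\frac12$. The first alternative in Theorem 3.1(a) therefore occurs even when the solution is unique and mixed.

(ii) Under Nash's rule with unit speeds, $\varepsilon$ is replaced by $\varepsilon/(1+2\varepsilon)$, and the path converges to the solution. Theorem 2.1 thus needs its completely mixed solution, and "almost every" cannot be replaced by "every" in Theorem 3.2.

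The results have limits. The constant $\delta$ depends on the game and the rules, and I have not estimated it. For the rules that they treat, [**2**] and [**6**] obtain the more precise conclusion that play approaches the boundary, which I do not claim for the wider class. I have not determined how large the set of paths that hit a solution in Theorem 3.1(a) can be. Sampling error in observed returns has been ignored.

The theorems also concern only fixed rules that respond at first order to current returns. Stability can be recovered by enriching the adjustment process, as Conlisk [**8**] showed in reply to Crawford. Convergence can be obtained by using past returns to forecast future ones [**18**], or by letting the speed of adjustment decline over time [**19**]. For the process that Crawford studied, however, neither a favorable starting point nor a special payoff matrix can produce gradual convergence. Its players either hit a solution exactly or return forever to strategies whose gap is at least a fixed positive amount.

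## REFERENCES

[1] AKIN, E., AND V. LOSERT: "Evolutionary Dynamics of Zero-Sum Games," *Journal of Mathematical Biology*, 20 (1984), 231–258.

[2] BAILEY, J. P., AND G. PILIOURAS: "Multiplicative Weights Update in Zero-Sum Games," *Proceedings of the ACM Conference on Economics and Computation*, 2018, 321–338.

[3] BECKER, R. A., S. K. CHAKRABARTI, W. GELLER, B. KITCHENS, AND M. MISIUREWICZ: "Dynamics of the Nash Map in the Game of Matching Pennies," *Journal of Difference Equations and Applications*, 13 (2007), 223–235.

[4] BOHNENBLUST, H. F., S. KARLIN, AND L. S. SHAPLEY: "Solutions of Discrete, Two-Person Games," in *Contributions to the Theory of Games*, Vol. I, ed. H. W. Kuhn and A. W. Tucker. Princeton: Princeton University Press, 1950.

[5] BROWN, G. W., AND J. VON NEUMANN: "Solutions of Games by Differential Equations," in *Contributions to the Theory of Games*, Vol. I, ed. H. W. Kuhn and A. W. Tucker. Princeton: Princeton University Press, 1950.

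[6] CHEUNG, Y. K.: "Multiplicative Weights Updates with Constant Step-Size in Graphical Constant-Sum Games," *Advances in Neural Information Processing Systems*, 31 (2018), 3528–3538.

[7] CHEUNG, Y. K., AND G. PILIOURAS: "Vortices Instead of Equilibria in MinMax Optimization: Chaos and Butterfly Effects of Online Learning in Zero-Sum Games," *Conference on Learning Theory*, 2019; arXiv:1905.08396.

[8] CONLISK, J.: "Adaptation in Games: Two Solutions to the Crawford Puzzle," *Journal of Economic Behavior and Organization*, 22 (1993), 25–50.

[9] CRAWFORD, V. P.: "Learning the Optimal Strategy in a Zero-Sum Game," *Econometrica*, 42 (1974), 885–891.

[10] CRAWFORD, V. P.: "Learning Behavior and Mixed-Strategy Nash Equilibria," *Journal of Economic Behavior and Organization*, 6 (1985), 69–78.

[11] GELLER, W., B. KITCHENS, AND M. MISIUREWICZ: "Microdynamics for Nash Maps," *Discrete and Continuous Dynamical Systems*, 27 (2010), 1007–1024.

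[12] HOFBAUER, J., AND W. H. SANDHOLM: "Stable Games and Their Dynamics," *Journal of Economic Theory*, 144 (2009), 1665–1693.

[13] HOFBAUER, J., AND J. W.-H. SO: "Uniform Persistence and Repellors for Maps," *Proceedings of the American Mathematical Society*, 107 (1989), 1137–1142.

[14] HOFFMAN, A. J.: "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, 49 (1952), 263–265.

[15] NASH, J.: "Non-Cooperative Games," *Annals of Mathematics*, 54 (1951), 286–295.

[16] SHUB, M.: *Global Stability of Dynamical Systems*. New York: Springer, 1987.

[17] SMITH, M. J.: "The Stability of a Dynamic Model of Traffic Assignment: An Application of a Method of Lyapunov," *Transportation Science*, 18 (1984), 245–252.

[18] WEI, C.-Y., C.-W. LEE, M. ZHANG, AND H. LUO: "Linear Last-Iterate Convergence in Constrained Saddle-Point Optimization," *International Conference on Learning Representations*, 2021; arXiv:2006.09517.

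[19] ZHANG, T., AND L. STELLA: "Teaching an Old Dynamics New Tricks: Regularization-Free Last-Iterate Convergence in Zero-Sum Games via BNN Dynamics," *International Conference on Autonomous Agents and Multiagent Systems*, 2026; arXiv:2602.08938.
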